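# The minimum entropy contrast and the Wiener phase in single-channel blind deconvolution with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the minimum entropy and cumulant contrasts for blind deconvolution still agree when Gaussian noise is present. We consider one real non-Gaussian i.i.d. source with all moments finite, one sensor, and equalizers of unrestricted length with white output. Cumulant contrasts are known to be maximized at the phase of the Wiener equalizer at every noise level. We prove that the entropy contrast selects exactly this phase below a positive noise level, provided the noise-to-signal ratio is square integrable in frequency. The source need not have a density. The restriction to low noise cannot be removed: for each source in a class containing all bounded, Bernoulli–Gaussian and Laplace sources, some FIR channel in white noise makes another phase better. We also show that the Wiener phase is optimal for all sources if and only if the signal-to-noise ratio is flat. Finally, there are sparse sources and channels of arbitrarily high signal-to-noise ratio whose minimum entropy outputs are almost uncorrelated with every delay of the source.

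## 1 Introduction

Blind deconvolution recovers an i.i.d. signal from a filtered version of it by making the output of an equalizer as non-Gaussian as possible. Donoho [5] analyzed the entropy as a criterion for this task, and Shalvi and Weinstein [15] the cumulants. Cruces, Cichocki and Amari [2, Theorem 5] placed both criteria in one statement, under the constraint that the outputs be white. They present their results as valid in the low-noise limit, and their model contains no noise. This suggests a question: *do the two contrasts still have the same maxima at a positive noise level, and must that level be low?*

For cumulants the effect of noise is well studied [13, 14]. In particular, Feng and Chi [7] showed that cumulant criteria equalize the phase of a single channel perfectly at finite signal-to-noise ratio, as the Wiener equalizer does. The underlying inequality is the majorant inequality of Hardy and Littlewood [9], which is special to integer powers. For $L^p$ norms with $p>2$ it fails unless $p$ is even (see [8]).

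The entropy has no such algebraic structure. The closest results known to us concern the noiseless model. They are the global optimality theorems of [2, 5] and the local analysis of Vrins, Pham and Verleysen [16].

The objective of this paper is to answer the question for one source and one sensor, where it becomes a majorant problem for the entropy. Section 2 gives the model and some basic results. Section 3 proves that the Wiener phase is exactly optimal at low noise. Section 4 shows that each source in a broad class loses this property on some channel. Section 5 characterizes the channels that are safe for all sources and exhibits a complete failure for sparse ones. Section 6 concludes.

## 2 Signal model and basic results

A *source* is an i.i.d. sequence $(s_n)$ of copies of a real non-Gaussian variable $s$ with zero mean, unit variance and all moments finite. Its cumulants are $\kappa_r$. We observe $x=a*s+\nu$, where $a\in\ell^2$ is real and $\nu$ is an independent centered stationary Gaussian noise with spectral density $S_\nu>0$.

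As in [2], the output of the equalizer must be white with unit variance. The global response $g$ from source to output can then be any real sequence with
$$|\hat g|=\gamma:=\sqrt{\frac{\mathrm{snr}}{1+\mathrm{snr}}},\qquad \mathrm{snr}(\omega)=\frac{|\hat a(\omega)|^2}{S_\nu(\omega)}. \tag{1}$$
We call such a $g$ *admissible*. Integrals in $\omega$ denote averages over $[-\pi,\pi]$, and $\|g\|$ is the $\ell^2$ norm. One output sample has the law of
$$y_g=\sum_n g_ns_n+\sigma Z,\qquad \sigma^2=1-\int\gamma^2, \tag{2}$$
where $Z$ always denotes an independent standard Gaussian. The minimum entropy contrast is $-h(g)$, where $h(g):=h(y_g)$ is the differential entropy.

Only the phase of $\hat g$ is free. The *Wiener phase* gives the response $g^*$ with $\widehat{g^*}=\gamma$. Since $g_n$ is the correlation of the output with the source at delay $n$, the excess mean square error of $g$ over $g^*$, at the best sign and delay, is $2\Delta(g)$, where
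$$\Delta(g)=g_0^*-\max_n|g_n|\ge0.$$
It vanishes exactly when $g$ equals $g^*$ up to sign and delay.

We write $J$ for Fisher information and use the following classical facts [4].

**Theorem 1 (Shannon, Stam, de Bruijn).** *Let $X_1,\dots,X_k$ be independent, with finite variances and Fisher informations, and let $\sum u_i^2=1$. Then*
$$h\Big(\sum u_iX_i\Big)\ge\sum u_i^2h(X_i),\qquad J\Big(\sum u_iX_i\Big)\le\sum u_i^2J(X_i).$$
*If $k=2$ and $u_1u_2\ne0$, equality in the first inequality forces both variables to be Gaussian. Moreover, $\frac{d}{dt}h(X+\sqrt tZ)=\frac12J(X+\sqrt tZ)$ for $t>0$ and $X$ of finite variance.*

We also use the variational formula for $J$ [10] and the Donsker–Varadhan inequality for bounded $f$:
$$J(X)=\sup_{f\in C_c^\infty}\mathbb E[2f'(X)-f(X)^2],\qquad KL(P\|Q)\ge \mathbb E_Pf-\log \mathbb E_Qe^f. \tag{3}$$
The Cramér–Rao inequality and its equality case give $1<J(s)\le\infty$. The Marcinkiewicz–Zygmund inequality gives $\|\sum u_ns_n\|_k\le C_k\|u\|$.

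The next result is the phase equalization property of [7], proved by the argument of [9].

**Theorem 2 (cumulant contrasts).** *For $r\ge3$, the absolute $r$-th cumulant of $y_g$ is maximized at $g^*$. If $\kappa_r\ne0$ and $\gamma>0$ a.e., the maximizer is unique up to sign and delay.*

*Proof.* The cumulant is $\kappa_r\sum g_n^r$, and
$$\sum_n g_n^r=\int \hat g(\omega_1)\cdots\hat g(\omega_{r-1})\,\hat g(-\omega_1-\dots-\omega_{r-1}).$$
The triangle inequality gives the first claim. Equality forces the integrand to have constant argument. The all-pass filter $\hat u=\hat g/\gamma$ then satisfies $|\sum u_n^r|=1=\sum u_n^2$, so it is a signed delay. □

The noise makes the entropy a smooth function of the filter.

**Lemma 1.** *Let $(X,W)$ be independent of $Z$ and have all moments finite. Let $y=X+tW+\sigma Z$ have density $p$, score $\psi=-p'/p$ and Fisher information $J$. Then $J\le\sigma^{-2}$, $|\mathbb E\psi''(y)|\le J/\sigma$, and*
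$$\frac{dh(y)}{dt}=\mathbb E[\psi(y)W],\qquad \Big|\frac{d^2h(y)}{dt^2}\Big|\le\frac{C\|W\|_4^2}{\sigma^2},\qquad \Big|\frac{d\sqrt J}{dt}\Big|\le\frac{C\|W\|_4}{\sigma^2}.$$
*In particular, $|dh(y)/dt|\le\|W\|_2/\sigma$.*

*Proof.* Let a dot denote $d/dt$. Differentiating the Gaussian kernel gives
$$\psi=\frac{\mathbb E[Z|y]}{\sigma},\quad \psi'=\frac{1-\mathrm{Var}(Z|y)}{\sigma^2},\quad \frac{\dot p}{p}=\frac{\mathbb E[WZ|y]}{\sigma},\quad \frac{\dot p'}{p}=\frac{\mathbb E[W(1-Z^2)|y]}{\sigma^2}.$$
Integration by parts gives $\dot h=\mathbb E[\psi W]$ and $\ddot h=\mathbb E[W^2\psi']-\int\dot p^2/p$. Also $|d\sqrt J/dt|\le\|\dot p'/p+\psi\dot p/(2p)\|_{L^2(p)}$. The derivative bounds follow from the inequalities of Jensen and Hölder.

Finally, $\mathbb E\psi''=\frac12\mathbb E\psi^3$ and $\mathbb E\psi^4=3\mathbb E[\psi^2\psi']\le3J/\sigma^2$. Cauchy–Schwarz gives the bound on $\mathbb E\psi''$. □

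By continuity, the inequalities of Theorem 1 extend to infinite sums of the variables $s_n+\sigma Z_n$.

## 3 The minimum entropy contrast at low noise

One expects the minimum entropy phase to approach the Wiener phase as the noise vanishes. The following theorem shows that the two coincide before the limit is reached. It includes discrete sources, for which the noiseless contrast is infinite.

**Theorem 3.** *For every source and every $B>0$ there are $\sigma_0,c>0$ with the following property. If $\sigma\le\sigma_0$ and $\|1-\gamma\|_2\le B\sigma^2$, then*
$$h(g)-h(g^*)\ge c\,\Delta(g)\quad\text{for all admissible }g. \tag{4}$$
*Thus the global maxima of the entropy contrast are exactly the signed delays of $g^*$.*

For example, fix a channel and a noise spectrum with $q=S_\nu/|\hat a|^2\in L^2$, and multiply the noise power by $\epsilon$. Then $1-\gamma\le\epsilon q$ and $\sigma^2/\epsilon\to\int q$, so the theorem applies for all small $\epsilon$.

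The proof needs an estimate showing that the gradient of the entropy is nearly linear in the small taps.

**Lemma 2.** *For $g\in\ell^2$ and $\sigma>0$, let $y=\sum g_ns_n+\sigma Z$ and $r_n=\mathbb E[\psi(y)s_n]-Jg_n$. There are $\eta_0,C>0$, depending only on the source, such that $\eta:=(|g_n|+|g_k|)/\sigma\le\eta_0$ implies*
$$|r_n-r_k|\le C\,|g_n-g_k|\,\eta\,\big(J+\eta\sqrt J/\sigma\big). \tag{5}$$
*The same statement holds with $g_k$ and $r_k$ replaced by $0$.*

*Proof.* The last claim follows by adding a source sample with a zero tap. For $n\ne k$, put
$$V=g_ns_n+g_ks_k,\qquad T=s_n-s_k,\qquad S=|s_n|+|s_k|,\qquad d=g_n-g_k,$$
and $\chi(u)=\mathbb E\psi(y-V+u)$. A Gaussian change of measure gives
$$\chi(V+v)=\mathbb E\big[\psi(y)e^{Zv/\sigma-v^2/(2\sigma^2)}\,\big|\,s_n,s_k\big].$$
Differentiate in $v$ and use conditional Cauchy–Schwarz. For every function $v$ of $(s_n,s_k)$ with $|v|\le2\sigma$, we get
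$$\|\chi^{(j)}(V+v)\|_2\le C\sqrt J\,\sigma^{-j},\qquad 0\le j\le3. \tag{6}$$

Let $A=\{\eta S\le1\}$. Its complement has probability at most $C_l\eta^l$ for every $l$, and at most $1/2$ if $\eta_0$ is small. Taking $v=(u-V)1_A$ in (6) gives $|\chi^{(j)}(u)|\le C\sqrt J\sigma^{-j}$ for $|u|\le\sigma$. Splitting over $A$ and $A^c$, we obtain $|\mathbb E\chi''(V)-\chi''(0)|\le C\eta\sqrt J\sigma^{-2}$. Since $\mathbb E\chi''(V)=\mathbb E\psi''(y)$, Lemma 1 yields
$$|\chi''(u)|\le J/\sigma+C(\eta+|u|/\sigma)\sqrt J\,\sigma^{-2},\qquad |u|\le\sigma. \tag{7}$$

Exchanging $s_n$ and $s_k$ maps $(V,T)$ to $(V-dT,-T)$. Also $J=\mathbb E\chi'(V)$ and $\mathbb ET^2=2$. Therefore
$$r_n-r_k=d\;\mathbb E\Big[\tfrac12T^2\big(Q-\chi'(0)\big)-\big(\chi'(V)-\chi'(0)\big)\Big],\qquad Q=\int_0^1\chi'(V-\alpha\, dT)\,\mathrm d\alpha.$$
On $A$, all arguments of $\chi'$ have modulus at most $\eta\sigma S\le\sigma$. So (7) bounds this part by the right side of (5).

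For the remaining part, note that $\|Q\|_2\le C\sqrt J/\sigma$. Where $|dT|\le\sigma$, this follows from (6) with $j=1$. Elsewhere $|Q|\le(|\chi(V)|+|\chi(V-dT)|)/\sigma$, and $V-dT$ has the law of $V$. Hence $A^c$ contributes at most $C|d|\eta^2\sqrt J/\sigma$, by Cauchy–Schwarz. □

*Proof of Theorem 3.* Suppose the theorem fails. Then there is a sequence of channels and filters with $\sigma\to0$, $\Delta(g)>0$ and
$$h(g)-h(g^*)\le o(1)\,\Delta(g). \tag{8}$$
Choose the sign and delay so that $g_0=\max|g_n|$. Let $w,w^*$ be $g,g^*$ with the central tap removed. Then
$$\|w^*\|\le B\sigma^2,\qquad g_0^*\to1,\qquad (g_0^*)^2-g_0^2\le\|w\|^2.$$

*Step 1: $g_0\to1$.* Put $u=g/\|g\|$ and
$$\delta(t)=h\Big(\sum u_ns_n+\sqrt tZ\Big)-h(s+\sqrt tZ).$$
By Theorem 1, $\delta$ is nonincreasing. By Lemma 1, $|h(g^*)-h(\|g\|s+\sigma Z)|\le2B\sigma$. Hence $\delta(1)\le\delta(\sigma^2/\|g\|^2)\le o(1)$.

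Suppose $g_0$ stays away from $1$ along a subsequence. Split the taps of $u$ into two groups whose energies $\alpha$ and $1-\alpha$ are bounded below. Then $\sum u_ns_n+Z$ has the law of $\sqrt\alpha Y_1+\sqrt{1-\alpha}Y_2$, where the $Y_i=X_i+Z_i$ are independent, have variance $2$, and satisfy $h(Y_i)\ge h(s+Z)$.

Each moment of the $X_i$ is bounded. Along a further subsequence, $\alpha$ converges and the $X_i$ can be coupled to converge in $L^2$. The entropies converge by Lemma 1. In the limit, equality holds in Theorem 1 and $h(Y_i)=h(s+Z)$. So $s+Z$ has the entropy of a Gaussian of variance $2$, which makes $s$ Gaussian, a contradiction.

*Step 2: the size of $w$.* Let $J_*=J(g_0^*s+\sigma Z)$, so $1\le J_*\le\sigma^{-2}$. Along the path $g_0^*s_0+t\sum w_n^*s_n+\sigma Z$, $0\le t\le1$, Lemma 1 gives $J\le CJ_*$. Lemma 2 then gives $|\mathbb E[\psi s_n]|\le CJ_*|w_n^*|$ for $n\neq0$. Integrating,
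$$h(g^*)\le h(g_0^*s+\sigma Z)+CJ_*\sigma^4. \tag{9}$$

Next let $W=\sum w_ns_n$. The difference $h(g)-h(g_0s+\sigma Z)$ is the mutual information of $W$ and $y_g$. Apply the Donsker–Varadhan inequality to $(\sin W-\mathbb E\sin W)f(y_g)$ with $f\in C_c^\infty$. Taylor expansion in $W$ gives
$$h(g)-h(g_0s+\sigma Z)\ge\tfrac12\|w\|^2\big(\mathbb E[2f'(s)-f(s)^2]-o(1)\big).$$
Rescaling, and using that entropy increases with the noise, we also have
$$h(g_0s+\sigma Z)-h(g_0^*s+\sigma Z)\ge\log(g_0/g_0^*)\ge-\frac{\|w\|^2}{2g_0^2}.$$
Eventually $\Delta(g)\le\|w\|^2$. Combining these bounds with (3), (8) and (9), for every $0<K<(J(s)-1)/2$ we eventually have
$$K\|w\|^2\le CJ_*\sigma^4, \tag{10}$$
where $C$ does not depend on $K$.

Now consider any admissible $\tilde g$ with $\tilde g_0\ge g_0$. Its off-center part satisfies $\|\tilde w\|\le\|w\|$. We claim that, uniformly in such $\tilde g$ and with $J=J(y_{\tilde g})$,
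$$J\ge1+c,\qquad \|\tilde w\|\le C\sqrt J\,\sigma^2,\qquad \|\tilde w\|=o(\sigma). \tag{11}$$
The first bound follows from (3), because $y_{\tilde g}\to s_0$ in $L^2$. If $J(s)<\infty$, then $J_*\le J(s)/(g_0^*)^2$ is bounded, and (10) gives the other two.

If $J(s)=\infty$, then (10) gives $\|w\|=o(\sqrt{J_*}\sigma^2)=o(\sigma)$. Lemma 1 gives $|\sqrt J-\sqrt{J_*}|\le C\|w\|/\sigma^2=o(\sqrt{J_*})$, and (11) follows again.

By (11) and Lemma 2, at all these filters
$$\sum_{n\ne0}|r_n|\le\frac{CJ\|\tilde w\|^2}{\sigma}=o(J),\qquad |r_n-r_{-n}|\le o(J)\,|\tilde g_n-\tilde g_{-n}|. \tag{12}$$
The identities $\mathbb E[\psi y]=1$ and $\mathbb E[\psi Z]=\sigma J$ give $\sum\tilde g_nr_n=1-J$. Hence $r_0=1-J+o(J)\le-cJ$.

*Step 3: descent to the Wiener phase.* Write $\hat g=\gamma e^{i\phi}$ with $\phi$ odd and $|\phi|\le\pi$. First assume $|\phi|<\pi$ a.e., and let the phase evolve by $\dot\phi=-\sin\phi$. The filter stays admissible and converges to $g^*$ in $\ell^2$. Its velocity has transform
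$$\gamma\sin^2\phi-i\gamma\sin\phi\cos\phi.$$
Thus $\dot g_0=\int\gamma\sin^2\phi\ge0$, so (12) holds along the whole path. Every tap of the even part of $\dot g$ has modulus at most $\dot g_0$. The odd parts of $g$ and of $\dot g$ each have squared norm at most $\dot g_0$. Since $\sum g_n\dot g_n=0$,
$$\dot h=\sum_n r_n\dot g_n\le\dot g_0\Big(r_0+\sum_{n\ne0}|r_n|\Big)+\sum_{n>0}|r_n-r_{-n}|\,|\dot g_n^{\rm odd}|\le-c\,\dot g_0.$$
Integration gives $h(g)-h(g^*)\ge c\Delta(g)$. For a general phase, apply this to $(1-\epsilon)\phi$, which does not decrease $g_0$, and let $\epsilon\to0$. This contradicts (8). □

## 4 Loss of the Wiener phase for a given source

Theorem 2 holds at every noise level, so one may ask whether the threshold in Theorem 3 comes only from the proof. We show that it is needed for every source satisfying the following condition.

**(M)** The function $M(t)=\mathbb Ee^{ts}$ is finite near $0$ and extends meromorphically to a disc centered at $0$ in which it has a zero or a pole.

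Laplace and logistic sources satisfy (M). So does every source with $\mathbb Ee^{c|s|^\alpha}<\infty$ for some $c>0$ and $\alpha>1$. Indeed, $M$ is then entire of finite order, and the theorems of Hadamard and Marcinkiewicz [12] show that it has a zero. This covers all bounded and all Bernoulli–Gaussian sources.

**Theorem 4.** *For every source satisfying (M) there is an FIR channel with $\hat a>0$, observed in unit white noise, for which some admissible $g$ has $h(g)<h(g^*)$.*

By Theorem 3, the same source and channel yield the Wiener phase once the noise is reduced enough.

Let $R$ be the least modulus of a zero or pole of $M$. Let $\mathcal Z$ be the set of those on $|t|=R$, and let $n_z$ be their orders, negative for poles. The integral defining $M$ converges for $|\mathrm{Re}\,t|<R$ [12], and $M\ge1$ on $(-R,R)$. So the poles in $\mathcal Z$ are real and the zeros are not. In both cases
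$$c_z:=\sqrt\pi\,n_z/z^2\notin[0,\infty). \tag{13}$$
The set $\mathcal Z$ is closed under conjugation. Writing $[t^n]$ for a Taylor coefficient, $K=\log M$ satisfies
$$\frac{\kappa_{n+1}}{n!}=[t^n]K'=-\sum_{z\in\mathcal Z}n_zz^{-n-1}+O(R_1^{-n})\quad\text{for some }R_1>R. \tag{14}$$
Define the Wright function $\mathcal W$ and the real function $F$ by
$$\mathcal W(u)=\sum_{j\ge1}\frac{u^j}{j!\,\Gamma(j/2)},\qquad F(\lambda)=\sum_{z\in\mathcal Z}n_zz^2\,\mathcal W(\lambda c_z).$$
The sign of $F$ will decide which polarity the entropy prefers in a weak frequency band.

**Lemma 3.** *There is $\lambda>0$ with $F(\lambda)<0$.*

*Proof.* Termwise integration gives
$$q^{-2}\int_0^\infty e^{-x/q^2}F(\sqrt x)\,dx=\frac{\sqrt\pi\,q}{2}\sum_zn_z^2e^{c_zq}.$$
The function $F$ is positive for small $\lambda>0$. If it were never negative, the last sum would be at least $cq^{-3}$ for $q\ge1$. Then $\alpha=\max\mathrm{Re}\,c_z\ge0$, and by (13) no $c_z$ with real part $\alpha$ is real. So $e^{-\alpha q}$ times the sum is a nonzero trigonometric sum of mean zero, plus $o(1)$. It is negative for arbitrarily large $q$, a contradiction. □

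Fix this $\lambda$. For an integer $m\to\infty$, put
$$\tau=\lambda m^{-3/2},\qquad g_n=\tau e^{-\pi\tau^2n^2},\qquad y=\sum g_ns_n+Z.$$
We will normalize the variance at the end. Constants may now depend on the source and on $\lambda$. Poisson summation gives
$$\sum_ng_n^re^{-in\omega}=\frac{\tau^{r-1}}{\sqrt r}\sum_{k\in\mathbb Z}\exp\Big(-\frac{(\omega+2\pi k)^2}{4\pi r\tau^2}\Big). \tag{15}$$

**Lemma 4.** *The log-density $U$ of $y$ is analytic and bounded by $m^C$ on a disc $|x|\le\rho$ with $\rho=(R/\tau)(1-O(1/m))$. Its Taylor coefficients satisfy $|U_r|\le C(\tau/R)^r$ for $m/2\le r\le5m$. When $r/m\to1$,*
$$U_r=-\lambda^{-2}(\tau/R)^r\big(F_r+o(1)\big),\qquad F_r=\sum_z(R/z)^rz^2\,\mathcal W(\lambda c_z).$$

*Proof.* We use the saddle point method of Daniels [3] at complex arguments. For $|t|<R$, real $\xi$ and $j=1,2,3$,
$$|K^{(j)}(t)|\le\frac{C}{(R-|t|)^j},\qquad \log\Big|\frac{M(t+i\xi)}{M(t)}\Big|\le\frac{C|\xi|}{R-|t|}. \tag{16}$$
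To see this, factor $M$ as $\prod(t-z)^{n_z}$ times a zero-free analytic function on a slightly larger disc. This gives the first bound. It also gives the second for $|\xi|$ below a small constant, since a pole $z$ is real and so $|t+i\xi-z|\ge R-|t|$. For the remaining $\xi$, both $|M(t+i\xi)|\le M(\mathrm{Re}\,t)$ and $1/|M(t)|$ are at most $C(R-|t|)^{-C}$.

Let $\mathcal M(t)=\prod M(g_nt)$ and $\mathcal K(t)=\sum K(g_nt)$. For a large constant $\Lambda$, put
$$\delta=\Lambda/m,\qquad D=R\delta/\tau,\qquad \rho_i=R/\tau-iD.$$
Note that $D\to\infty$. For $|t|\le\rho_1$ we have $R-g_n|t|\ge c(\delta+\min(1,\tau^2n^2))$. Hence, for $j=1,2,3$,
$$\sum_n\Big(\frac{g_n}{R-g_n|t|}\Big)^j\le C\tau^{j-1}\delta^{1/2-j}\le C\Lambda^{-3/2}D^{2-j},$$
with $C$ independent of $\Lambda$. By (16), we can fix $\Lambda$ so that on this disc
$$|\mathcal K^{(j)}(t)|\le\tfrac18D^{2-j},\qquad \log|\mathcal M(t+i\xi)/\mathcal M(t)|\le\tfrac18D|\xi|. \tag{17}$$

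Take $\rho=\rho_3$. For $|x|\le\rho$, the contraction $t\mapsto x-\mathcal K'(t)$ has a fixed point $t=t(x)$ in $|t|\le\rho_2$, analytic in $x$. Put $\mathcal I(x)=tx-t^2/2-\mathcal K(t)$, so that $\mathcal I'(x)=t(x)$. Fourier inversion along the vertical line through $t$ gives the density
$$p(x)=\frac{e^{-\mathcal I(x)}}{2\pi}\int_{\mathbb R}e^{-\xi^2/2-i\xi\mathcal K'(t)}\,\frac{\mathcal M(t+i\xi)}{\mathcal M(t)}\,d\xi.$$
By (17), the integrand has modulus at most $e^{-\xi^2/4}$. Here we use Taylor's formula for $|\xi|\le D$ and the second bound of (17) for $|\xi|>D$. For bounded $\xi$ the integrand is $\exp(-(1+\mathcal K''(t))\xi^2/2+o(1))$. Therefore, uniformly on the disc,
$$U(x)=-\mathcal I(x)-\tfrac12\log\big(2\pi(1+\mathcal K''(t))\big)+o(1).$$
This proves the first claim.

On $|x|=\rho$, fix an argument different from those of the points of $\mathcal Z$. The points $g_nt(x)$ then stay away from $\mathcal Z$, so $|\mathcal K''(t)|=O(\|g\|^2)\to0$. Cauchy's formula and dominated convergence give
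$$U_r=-[x^r]\mathcal I+o\big((\tau/R)^r\big),\quad\text{uniformly for }1\le r\le5m.$$

Write $-\mathcal K'(t)=\sum_{n\ge1}k_n(\tau t/R)^n$. Lagrange's inversion formula gives, for $r\ge3$,
$$[x^r]\mathcal I=\sum_{j\ge1}\frac{(r+j-2)!}{j!\,r!}\,(\tau/R)^{r+j-2}\,k^{*j}_{r+j-2}, \tag{18}$$
where $k^{*j}$ is the $j$-fold convolution. By (17) and Cauchy's estimate, the $j$-th term of the Lagrange series for $t(x)$ is at most $8^{-j}D$ on the disc. So the terms with $j>m$ contribute $o((\tau/R)^r)$.

For $n\le6m$, (14) and (15) give
$$k_n=n^{-1/2}\sum_z\frac{n_z}{z}(R/z)^n+O(n^{-3/2}).$$
By induction on $j$, $|k_n^{*j}|\le C^jn^{j/2-1}$. For fixed $j$ and $n\to\infty$,
$$k_n^{*j}=\frac{n^{j/2-1}}{\Gamma(j/2)}\Big(\sum_z\Big(\frac{\sqrt\pi\,n_z}{z}\Big)^j(R/z)^n+o(1)\Big).$$
In the induction step, terms with the same $z$ are Riemann sums for a beta integral. Terms with different $z$ oscillate and are negligible by summation by parts.

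For $m/2\le r\le5m$ and $j\le m$, the $j$-th term of (18) is thus at most $(\tau/R)^rC^j/j!$. Summing with dominated convergence, and using $\tau m^{3/2}=\lambda$, proves the remaining claims. □

*Proof of Theorem 4.* We add a weak band at a frequency $\omega_0$ chosen so that only cumulants of order near $m$ matter. For $2\le r\le5m$, put
$$\beta_r=r!\,(\tau/R)^{2r}\,\tau^{-1}r^{-1/2}e^{-b/r},$$
where $b$ is determined by $\beta_m=\beta_{m+1}$. Then
$$b=2m^2\log m+O(m^2),\qquad \beta_m=m^{-4m}e^{O(m)}.$$
The second difference of $\log\beta_r$ is at most $2/r-2b/r^3\le-1/m$. In the window $|r-m|\le m^{3/4}$ it is $O(m^{-1}\log m)$. So $\beta_r\le\beta_me^{-\sqrt m/3}$ outside the window, and $\beta_{r+1}/\beta_r\to1$ uniformly inside it. In particular, the $\beta$-weighted average of $\zeta^r$ tends to $0$ for each $\zeta\ne1$ of modulus one.

Set $\omega_0=2\tau\sqrt{\pi b}$, which tends to $0$, and $v_n=g_n\cos(\omega_0n)$. Let $H(f)=h(\sum f_ns_n+Z)$. By Lemma 1, the derivative of $H$ at $g$ in the direction $v$ is
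$$\mathcal D=-\mathbb E\Big[U'(y)\sum v_ns_n\Big].$$
We show that $\mathcal D>0$.

Let $P$ be the Taylor polynomial of $U$ of degree $5m$. Cauchy's estimates, applied separately for $|x|\le\rho/2$ and $|x|>\rho/2$, give for all real $x$
$$|U'(x)-P'(x)|\le\big(m^C+|U'(x)|\big)(2|x|/\rho)^{5m}.$$
We have $\|U'(y)\|_4\le\|Z\|_4$. Also $\mathbb Ee^{ty}\le e^{t^2}$ for real $|t|\le R/(2\tau)$, so $\|y\|_{20m}\le C\sqrt m$. Thus replacing $U$ by $P$ changes $\mathcal D$ by at most $(C/m)^{5m}=o(\beta_m)$.

For a polynomial, the moment–cumulant relation gives the exact identity
$$\mathbb E\Big[P'(y)\sum v_ns_n\Big]=\sum_{r=2}^{5m}\frac{\kappa_r}{(r-1)!}\;\mathbb EP^{(r)}(y)\sum_ng_n^{r-1}v_n. \tag{19}$$
By (15), the last sum is $\tau^{r-1}r^{-1/2}e^{-b/r}(1+o(1))$. Moreover,
$$\frac{\mathbb EP^{(r)}(y)}{r!}=\sum_{k=0}^{5m-r}\binom{r+k}{k}U_{r+k}\,\mathbb Ey^k.$$
We have $\binom{r+k}{k}\le(5m)^k/k!$ and $\mathbb Ee^{5m\tau|y|/R}\to1$. By Lemma 4, this expression is therefore $O(m^C(\tau/R)^r)$ for all $r$, and it is $U_r+o((\tau/R)^r)$ in the window.

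Consequently, the terms of (19) outside the window sum to $o(\beta_m)$. By (14), those inside equal
$$\lambda^{-2}\beta_r\Big(F_r\sum_{z'}n_{z'}(R/z')^r+o(1)\Big).$$
On averaging over $r$, only the pairs with $z'=\bar z$ survive. Hence
$$\mathcal D=-\lambda^{-2}\big(F(\lambda)+o(1)\big)\sum_r\beta_r\ge c\beta_m>0.$$

Take $\eta=e^{-m^{3/2}}$. Lemma 1 gives
$$H(g+\eta v)-H(g-\eta v)\ge2\eta\mathcal D-C\eta^2\ge\eta\mathcal D.$$
By (15), $f=g+\eta v$ has a positive transform. Let $\tilde f$ be obtained by reversing the sign of $\hat f$ on $\omega_0/2<|\omega|\le\pi$. On that set $\hat g\le Ce^{-b/4}$, and on its complement $\hat v\le Ce^{-b/4}$. So
$$\|\tilde f-(g-\eta v)\|\le Ce^{-b/4}=o(\eta\mathcal D),$$
and Lemma 1 gives $H(\tilde f)<H(f)$.

Finally, divide both outputs by $(1+\|f\|^2)^{1/2}$. They take the form (2) with $\gamma=\hat f/(1+\|f\|^2)^{1/2}$. We have $0<\gamma<1$, because $\hat f\le1+2\eta$ and $\|f\|^2\ge c\tau$. This amplitude is realized in unit white noise by $\hat a=\gamma/\sqrt{1-\gamma^2}$. A sufficiently close approximation of $\hat a$ by a positive cosine polynomial preserves the strict inequality. □

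## 5 Loss of the Wiener phase for sparse sources

The channels of the preceding section are very noisy outside a narrow band. We now let the source depend on the channel, which produces failures at any signal-to-noise ratio.

**Theorem 5.** *The Wiener phase maximizes the entropy contrast for every source if and only if $\mathrm{snr}(\omega)$ is a.e. constant. Otherwise it fails for a mixture of three Gaussians.*

**Theorem 6.** *For every $\epsilon\in(0,1/2)$ there are a channel in white noise, with $\mathrm{snr}\ge1/\epsilon$ at all frequencies, and a three-valued source with the following property. Although $g_0^*>1-\epsilon$, every admissible $g$ whose entropy is sufficiently close to the infimum has $\max_n|g_n|<\epsilon$.*

Both proofs use rare spikes. Let $\xi_n$ be i.i.d., equal to $\pm1$ with probability $\theta/2$ each and to $0$ otherwise. Put $L=\log(1/\theta)$ and
$$I(w)=h\Big(\sum w_n\xi_n+Z\Big)-h(Z),\qquad \Phi_\mu(g)=\sum_n\min(g_n^2/\mu,\,1).$$
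The next lemma reflects the familiar detection threshold $\sqrt{2L}$ for rare spikes [6]. We need it uniformly over filters.

**Lemma 5.** *For every $w\in\ell^2$, $I(w)\le\theta\sum\min(w_n^2/2,\,L+2)$. For fixed $\mu>0$ and $\theta\to0$,*
$$I\big(\sqrt{2L/\mu}\;g\big)=\theta L\big(\Phi_\mu(g)+o(1)\big),\quad\text{uniformly in }\|g\|\le1.$$

*Proof.* Put $X=\sum w_n\xi_n$ and $Y=X+Z$, so that $I(w)$ is the mutual information of $(\xi_n)$ and $Y$. Revealing one $\xi_n$ costs its entropy, which is at most $\theta(L+2)$. Reveal those with $w_n^2/2>L+2$. The others contribute at most half the variance of their weighted sum. This gives the upper bounds.

For the lower bound, let $w=\sqrt{2L/\mu}\,g$. By symmetry we may assume $w_n\ge0$. Independence and symmetry give
$$I(w)\ge\theta\sum_nKL(P_{Y|\xi_n=1}\,\|\,P_Y).$$
Fix $\delta\in(0,1)$. For a given $n$, put $\alpha=\min(w_n,\sqrt{2(1-\delta)L})$ and $T=\alpha+L^{1/4}$. Let $f(x)$ be $\alpha$ times $x$ clipped to $[-T,T]$. The variable $N=Y-w_n\xi_n$ is symmetric with bounded variance, so
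$$\mathbb E[f(Y)\mid\xi_n=1]=\alpha\int_0^{w_n}\mathbb P(|u+N|<T)\,du\ge\alpha^2(1-o(1)).$$
Also $\mathbb P(|X|>1/L)\le2\theta L^3/\mu$. Splitting according to this event,
$$\mathbb Ee^{f(Y)}=\mathbb E\cosh f(Y)\le e^{\alpha^2(1+L^{-2})/2}+\frac{2\theta L^3}{\mu}\,\alpha^2T^2e^{\alpha T}.$$
Since $\alpha T-\alpha^2/2\le(1-\delta)L+O(L^{3/4})$, the logarithm of this bound is at most $\frac12\alpha^2(1+o(1))$. By (3), the $n$-th divergence is at least $\frac12\alpha^2(1-o(1))$, uniformly in $n$ and $g$. Sum over $n$, use $\Phi_\mu\le1/\mu$, and let $\delta\to0$. □

*Proof of Theorem 5.* If $\gamma$ is a positive constant, $y_g$ has the law of $\sum(g_n/\gamma)(\gamma s_n+\sigma Z_n)$, and Theorem 1 applies. The case $\gamma=0$ is trivial.

Otherwise, choose $k\ne0$ maximizing $|g_k^*|$ among the off-center taps, and put $\mu=(g_k^*)^2>0$. For admissible $g$,
$$\mu\,\Phi_\mu(g)\le\|g^*\|^2-g_0^2-g_k^2+2\mu,$$
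with equality at $g^*$. Take $\hat g=\gamma e^{it\sin k\omega}$. At $t=0$, the derivative of $g_0$ vanishes, while that of $g_k$ is $-\int\gamma\sin^2k\omega\ne0$. So $\Phi_\mu(g)<\Phi_\mu(g^*)$ for a small $t$ of suitable sign.

Let $s=A\xi_0+\sqrt{1-\theta A^2}\,Z$ with $A^2=2L/\mu$. Then $h(g)=h(\sigma'Z)+I(Ag/\sigma')$, where $\sigma'^2=1-\theta A^2\|g^*\|^2$ is the same for all admissible filters and tends to $1$. Lemma 5 gives $h(g)<h(g^*)$ for small $\theta$. □

*Proof of Theorem 6.* We construct a spread-out filter that is the sparsest one with its amplitude. The taps of the real all-pass filter $e^{iT\sin\omega}$ tend uniformly to $0$ as $T\to\infty$, by van der Corput's lemma. Shrinking it slightly and truncating gives an FIR filter $f$ with
$$\max|f_n|<\epsilon/2,\qquad (1+\epsilon)^{-1/2}<|\hat f|<1. \tag{20}$$
Append a zero tap and then a tiny nonzero tap. After a delay, the polynomial of $f$ is a multiple of $\prod_{i=1}^d(z-z_i)$ with $\sum z_i=0$. It has at most $d$ nonzero coefficients. A small perturbation preserving the zero tap makes the roots simple and nonzero.

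Every real FIR filter with the same amplitude arises by reflecting roots (see [1]). Up to a scalar and a delay, its polynomial is
$$Q_S(z)=\prod_{i\notin S}(z-z_i)\prod_{i\in S}(1-z_iz),\qquad S\subseteq\{1,\dots,d\}.$$
Each of the $d+1$ coefficients of $Q_S$ is affine in each $z_i$. None is the zero polynomial, as one sees by setting all $z_i=-1$. If one vanished on the whole hyperplane $\sum z_i=0$, it would therefore be a nonzero constant times $\sum z_i$.

This is impossible for proper nonempty $S$. The monomial $z_i$ occurs with $z^{d-|S|-1}$ when $i\notin S$, and with $z^{d-|S|+1}$ when $i\in S$.

Near simple roots, the free coefficients of $\prod(z-z_i)$ are holomorphic coordinates on the hyperplane. A further small real perturbation thus makes all coefficients of all these $Q_S$ nonzero, and it preserves (20). Then the only real filters with amplitude $|\hat f|$ and at most $d$ nonzero taps are the signed delays of $f$ and of its reversal.

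Take $\gamma=|\hat f|$, realized in unit white noise as in Section 4. By (20), $\mathrm{snr}\ge1/\epsilon$ and $g_0^*>1-\epsilon$. We claim that, for some $\mu>0$ and all admissible $g$,
$$\max|g_n|\ge\epsilon\ \Longrightarrow\ \Phi_\mu(g)>d+\tfrac12. \tag{21}$$

Otherwise there are counterexamples with $\mu\to0$. Each has at most $d$ taps with $g_n^2\ge\mu$, and its remaining energy is at most $(d+1)\mu$. Pass to a subsequence on which the values of these taps converge, and consider those with nonzero limits.

The distance between the first and last of them stays bounded. If it did not, the autocorrelation of $g$ would stay away from zero at arbitrarily large lags, whereas it equals that of $f$. So, after delays, a subsequence converges in $\ell^2$ to an admissible filter with at most $d$ nonzero taps, one of modulus at least $\epsilon$. This contradicts the construction of $f$ and proves (21).

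Now take $s=\xi_0/\sqrt\theta$. Mutual information decreases when noise is added, so for small $\theta$
$$h(g)-h(\sigma Z)=I\big(g/(\sigma\sqrt\theta)\big)\ge I\big(\sqrt{2L/\mu}\;g\big).$$
By (21) and Lemma 5, this is at least $\theta L(d+\frac12-o(1))$, uniformly over admissible $g$ with $\max|g_n|\ge\epsilon$. On the other hand, $h(f)-h(\sigma Z)\le d\theta(L+2)$. For small fixed $\theta$, all those $g$ therefore miss the infimum by a common positive amount. □

## 6 Conclusions

For one source with all moments finite and one sensor, Gaussian noise separates the two families of contrasts in [2]. Cumulant contrasts are always maximized at the Wiener phase. When the noise-to-signal ratio is square integrable, the entropy contrast has exactly this maximizer, up to sign and delay, below a positive noise level. That level cannot be chosen independently of the source unless the signal-to-noise ratio is flat. For every source satisfying (M), the restriction to low noise is needed on some FIR channel.

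The threshold in Theorem 3 is not explicit. We have not decided whether some source outside (M) retains the Wiener phase on every channel, and noisy mixtures of several non-Gaussian sources are not treated here.
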